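# A Single-Loop Algorithm that Converges for the Bethe and Kikuchi Free Energies on Every Region Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuille's double-loop algorithm [24] decreases the Bethe or Kikuchi free energy at each outer step, provided each inner loop is run to its limit. In this paper we remove the inner loop. Our algorithm alternates one sweep of the inner updates with one damped outer update. It has no stopping test or line search, and one damping schedule works for all models. We prove that the whole sequence of beliefs converges, at a power-law rate, to a stationary point of the free energy. This holds for every region graph, all potentials and every initialization, even if the limit is degenerate or has zero entries. With a vanishing random perturbation, and for almost all potentials, a positive limit is almost surely a strict local minimum. For the Bethe free energy with positive potentials the limit is always positive, and so is a fixed point of belief propagation. Finally, we show that no fixed number of sweeps with constant damping is stable on all models.

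## 1 Introduction

Belief propagation (BP) and its generalization to region graphs search for stationary points of the Bethe and Kikuchi free energies [23], but neither need converge. Yuille [24] proposed an alternative, later called CCCP. Its outer loop replaces the free energy by a convex upper bound. Its inner loop minimizes this bound by passing messages that enforce the consistency constraints. He proved that each outer step decreases the free energy. Tighter bounds of the same kind were found in [11], [10].

This guarantee has three gaps. First, it requires the exact limit of every inner loop. Globerson and Jaakkola [7] and Werner [22] pointed out that it says nothing when the inner loop is stopped early. Second, a decreasing free energy does not force the beliefs to converge. The general theory of [18] concerns limit points, and Khoo, Tang and Toh [13] describe convergence of the variables as unresolved. Third, the limit need not be a minimum, since the algorithm stays at a saddle point if it starts there.

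The inner loop has been avoided in special cases. There are convergent message passing algorithms for convex free energies [7], [8]. Gradient methods are available for binary pairwise models [21], with a polynomial time bound when the degrees are logarithmic [17], and a gradient descent method for the Kikuchi free energy appears in [12]. The closest result to ours is the Bregman ADMM of [13], a convergent single-loop method for the pairwise Bethe free energy with positive potentials. Its analysis uses a positive lower bound on the beliefs, computed from the potentials. We know of no earlier single-loop message passing algorithm proved to converge for a general non-convex Kikuchi free energy, where no such bound is available.

Our main result, Theorem 6, gives such an algorithm and closes the first two gaps. It does one sweep of Yuille's updates per outer step and damps the outer step by a factor such as $t^{-7/8}$. Theorems 7 and 8 close the third gap for the Bethe free energy with almost all positive potentials.

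The proof rests on two observations. First, the exponential of the optimal value of the inner problem is a semialgebraic function, although the free energy is not. This gives a Łojasiewicz inequality that holds up to the boundary. Second, damping bounds the total variation of the logarithms of the outer variables. This bounds the total error of all the sweeps, without any convergence rate for the inner loop.

Several ingredients come from earlier work. Yuille [24] noted that collapsing the two loops gives an algorithm resembling BP, and Heskes [9] related this to damping. Separation of time scales is classical [3]. Zhang and Luo [25] combined a slowly moving proximal centre with a dual error bound, for objectives with Lipschitz gradients. Our error bound adapts a sign argument of Stewart [19]. Deducing convergence from a Łojasiewicz inequality is a standard method [14], [1], also in the presence of errors [20]. It has recently been adapted to Bregman and entropic iterations [4], [5], [16]. The use of noise to avoid saddle points goes back at least to [15].

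Section (2) defines the free energies and the double-loop algorithm. Section (3) proves convergence of an inexact outer loop, and Section (4) bounds the error left by one sweep. Section (5) combines them to prove the main theorem. Section (6) treats local minima and BP. Section (7) shows that constant damping can fail and describes the limits of our results.

## 2 The Kikuchi Free Energy, Duality, and the Double-Loop Algorithm

We first define the free energy and its stationary points. We then write the outer loop of [24] in the form we need.

### 2.1 The Free Energy and its Stationary Points

There are finitely many regions $r$, each with a finite set of allowed states $x_r$. An *arc* $(r,s)$ joins a region to a direct sub-region, and allowed states of $r$ restrict to allowed states of $s$. We write $k=(r,x_r)$ for a single coordinate.

Let $\Delta$ be the set of beliefs $b=\{b_r\}$, with one probability vector per region. Let $b_{r\to s}$ be the marginal of $b_r$ on $s$. The consistent beliefs form the polytope
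$$L=\{b\in\Delta:\ b_{r\to s}=b_s\text{ for every arc }(r,s)\}.$$
We write $\Delta^\circ$ and $L^\circ$ for the strictly positive members of these sets. We write $L_0$ for the linear space of consistent vectors that sum to zero on each region.

*We assume throughout that $L^\circ$ is not empty.* For positive potentials the uniform beliefs belong to it. For feasible hard constraints, we first delete every state that has probability zero in all consistent beliefs. This does not change the minimization problem.

The free energy is
$$F(b)=\sum_k\big(e_kb_k+c_kb_k\log b_k\big),\tag{1}$$
where $c_k=c_r$ is the over-counting number of the region. In the Kikuchi approximation the $c_r$ are integers and $e_k=c_rE_r(x_r)$, with $E_r$ the energy of the region. We allow any rational $c_r$ and any real $e_k$. As in [24], we divide $F$ by a positive integer so that every $c_r\le1$. We set
$$w_k=1-c_k\ge0,\qquad \bar w=\max_kw_k.$$

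The Bethe free energy is the case where the regions are the factors $\alpha$ and nodes $i$ of a factor graph. Then $c_\alpha=1$ and $c_i=1-n_i$, where $n_i$ counts the factors containing $i$. The linear terms are $e_\alpha=-\log\psi_\alpha$ and $e_i=-\log\psi_i$.

The gradient of $F$ can be unbounded near the boundary. We therefore define stationarity through nearby gradients, in the manner of Clarke.

**Definition.** A point $b^*\in L$ is *stationary* if, for every $\delta>0$, some convex combination $g$ of gradients $\nabla F(p)$, taken at points $p\in L^\circ$ within distance $\delta$ of $b^*$, satisfies
$$\langle g,p'-b^*\rangle\ge-\delta\quad\text{for all }p'\in L.$$

For positive $b^*$ this is the usual Lagrange condition $\nabla F(b^*)\perp L_0$. On the boundary it implies the Lagrange condition on the smallest face containing $b^*$. It also constrains the directions that leave this face, as we will use in Theorem 8.

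Unless stated otherwise, $\|\cdot\|$ is the $\ell_1$ norm. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. For $p\in\Delta$ and $z\in\Delta^\circ$ put
$$D(p\|z)=\sum_kp_k\log\frac{p_k}{z_k},\qquad D_w(p\|z)=\sum_kw_kp_k\log\frac{p_k}{z_k}.$$
We use three inequalities, each of which also holds region by region:
$$D(p\|z)\ge\kappa\|p-z\|^2,\qquad D(p\|z)\ge\sum_k(\sqrt{p_k}-\sqrt{z_k})^2,\tag{2}$$
$$D(p\|z)\le\|p-z\|\Big(1+\max_{k:\,p_k>0}\log\frac1{z_k}\Big).\tag{3}$$
The first two are the Pinsker and Hellinger bounds. For (3), write $D$ as the sum of the terms $p_k\log(p_k/z_k)-p_k+z_k$. Such a term is at most $z_k-p_k$ when $p_k\le z_k$, and at most $(p_k-z_k)\log(p_k/z_k)$ otherwise.

### 2.2 Duality and the Outer Loop

Linearizing the concave part of $F$ at an *anchor* $z\in\Delta^\circ$ gives the convex upper bound
$$U(p,z)=F(p)+D_w(p\|z)=\sum_kp_k\big(\log p_k+e_k-w_k\log z_k\big).$$
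Define
$$T(z)=\arg\min_{p\in L}U(p,z),\qquad V(z)=\min_{p\in L}U(p,z).$$
The outer loop of [24] is $z^{t+1}=T(z^t)$.

The inner loop works with multipliers $\lambda_{rs}(x_s)$ on the arcs. They determine the beliefs $b(\lambda,z)$ by
$$b_r(x_r)=\frac1{Z_r}\,z_r(x_r)^{w_r}\exp\Big\{-e_r(x_r)-\sum_{s:(r,s)}\lambda_{rs}(x_s)+\sum_{r':(r',r)}\lambda_{r'r}(x_r)\Big\},\tag{4}$$
where $Z_r=Z_r(\lambda,z)$ normalizes. The dual energy is $G(\lambda,z)=-\sum_r\log Z_r$. The next theorem collects the standard facts about it.

**Theorem 1.** *For all $p\in L$, all $z\in\Delta^\circ$ and all $\lambda$,*
$$U(p,z)=G(\lambda,z)+D(p\|b(\lambda,z))=V(z)+D(p\|T(z)).\tag{5}$$
*The point $T(z)$ is the unique consistent belief of the form $b(\lambda,z)$. The maps $T$ and $V$ are smooth on $\Delta^\circ$, and*
$$\nabla F(T(z))+w\log\frac{T(z)}z\ \perp\ L_0,\qquad dV=\sum_kw_k\big(z_k-T_k(z)\big)\frac{dz_k}{z_k}.\tag{6}$$

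**Proof.** Substitute (4) into $D(p\|b(\lambda,z))$. The multiplier terms cancel because $p$ is consistent, and this gives the first equality in (5).

The function $U(\cdot,z)$ is strictly convex. It has slope $-\infty$ on leaving a point of $L\setminus L^\circ$ towards a point of $L^\circ$. Its minimizer is therefore positive, and the Lagrange conditions show that it has the form (4). Conversely, by the first equality in (5), any consistent $b(\lambda,z)$ is the minimizer and has $G(\lambda,z)=V(z)$. This gives the second equality.

Smoothness follows from the implicit function theorem. The first part of (6) is the Lagrange condition. For the second part, differentiate $U(p,z)$ in $z$ at $p=T(z)$ and use $\sum_kw_k\,dz_k=0$. ∎

## 3 Convergence of an Inexact Outer Loop

In this section we show that the outer loop converges even when it is damped and $T(z)$ is known only approximately. We measure the size of an outer step by
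$$H(z)^2=\sum_kw_k\big(\sqrt{T_k(z)}-\sqrt{z_k}\big)^2.$$
By (2), $H(z)^2\le D_w(T(z)\|z)$.

We need three facts about semialgebraic sets, which may have arbitrary real coefficients [2], [6].

* A set defined by a first-order formula from semialgebraic sets is semialgebraic. In $\mathbb R$, such a set is a finite union of points and intervals.
* A semialgebraic family of nonempty sets has a semialgebraic selection.
* A bounded semialgebraic function of $\theta>0$ is given, for small $\theta$, by a convergent power series in $\theta^{1/j}$ for some integer $j\ge1$.

**Theorem 2.** *For every real $v$ there are $m>1$, $\kappa>0$ and $\delta\in(0,1)$ such that*
$$H(z)^2\ge\kappa\,(V(z)-v)^{1+1/m}\tag{7}$$
*for all $z\in\Delta^\circ$ with $v<V(z)<v+\delta$.*

**Proof.** Treat the numbers $e^{\lambda_{rs}(x_s)}$ as positive real unknowns. Since the $w_r$ are rational, both $b(\lambda,z)$ and $Z_r$ are semialgebraic functions of these unknowns and of $z$. By Theorem 1, $T(z)$ and $e^{-V(z)}$ are the values of $b(\lambda,z)$ and $\prod_rZ_r$ at any solution of $b(\lambda,z)\in L$. Hence $T$, $H$ and $f=e^{V-v}-1$ are semialgebraic.

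The range of $f$ either misses or contains an interval $(0,\theta_0)$. In the first case there is nothing to prove. In the second, put $h(\theta)=\inf\{H(z):f(z)=\theta\}$. Select a semialgebraic curve $z(\theta)\in\Delta^\circ$ with
$$f(z(\theta))=\theta,\qquad H(z(\theta))\le h(\theta)+\theta.$$
The functions $z_k(\theta)$ and $\sqrt{z_k(\theta)}$ are positive, bounded and semialgebraic. Their expansions show that, for some $\nu\in(0,1/2)$ and all small $\theta$,
$$\frac{\theta|z_k'|}{z_k}\le C,\qquad\frac{\theta|z_k'|}{\sqrt{z_k}}\le C\theta^\nu.$$

With $g_k=|\sqrt{T_k}-\sqrt{z_k}|$ we have $|T_k-z_k|\le2\sqrt{z_k}\,g_k+g_k^2$. Differentiating $V(z(\theta))=v+\log(1+\theta)$ by means of (6) gives
$$\frac\theta{1+\theta}\le\sum_kw_k|T_k-z_k|\frac{\theta|z_k'|}{z_k}\le C\big(H\theta^\nu+H^2\big).$$
Thus $H(z(\theta))\ge\kappa\theta^{1-\nu}$, and so $h(\theta)\ge\kappa\theta^{1-\nu}-\theta\ge\frac12\kappa\theta^{1-\nu}$ for small $\theta$. Since $f\ge V-v$, equation (7) follows with $m=1/(1-2\nu)$. ∎

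The anchor in Theorem 2 need not be consistent, and its entries may be arbitrarily small. We need both freedoms in the next result.

**Theorem 3.** *Let $\beta_t\in(0,1]$, and suppose that $\tau_t=1+\sum_{n<t}\beta_n\to\infty$. Let $z^1$ and all $y^t$ lie in $\Delta^\circ$, and set*
$$z^{t+1}=(1-\beta_t)z^t+\beta_ty^t.$$
*Write $T^t=T(z^t)$, $d_t=D(T^t\|y^t)$ and $\ell_t=\max_k\log(T^t_k/y^t_k)$. Suppose that, for some $\gamma>0$,*
$$\sum_{n\ge t}\beta_nd_n=O(\tau_t^{-1-\gamma}),\qquad\sum_{n<t}\beta_n\ell_n=o(\tau_t).\tag{8}$$
*Then there are a stationary point $b^*$ and $\rho>0$ such that $\|T^t-b^*\|=O(\tau_t^{-\rho})$.*

**Proof.** *Descent.* Write $H_t=H(z^t)$. The divergence $D_w$ is convex in its second argument, so
$$V(z^{t+1})\le U(T^t,z^{t+1})\le V(z^t)-\beta_tD_w(T^t\|z^t)+\bar w\beta_td_t.$$
Put $Q_t=\bar w\sum_{n\ge t}\beta_nd_n$. The sequence $V(z^t)+Q_t$ is nonincreasing and bounded below by $\min_LF$. Let $v$ be its limit, and set $u_t=V(z^t)+Q_t-v$. Then
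$$0\le u_{t+1}\le u_t-\beta_tH_t^2.\tag{9}$$

*The rate of descent.* Apply Theorem 2 at $v$. Inequality (7) remains true when $m$ is reduced, so we may assume $1<m\le1+\gamma$. Choose $t_0$ with $u_{t_0}<\delta$.

Fix $t>t_0$ with $u_t>0$. Let $t'$ be the last time in $[t_0,t)$ with $u_{t'}\le2Q_{t'}$, or $t_0$ if there is none. In both cases $u_{t'+1}\le u_{t'}\le C\tau_{t'}^{-m}$.

For $t'<n<t$ we have $u_n/2<V(z^n)-v<\delta$. Equations (7) and (9) then give $u_{n+1}\le u_n-\kappa\beta_nu_n^{1+1/m}$. By convexity of $u\mapsto u^{-1/m}$, it follows that $u_{n+1}^{-1/m}\ge u_n^{-1/m}+\kappa\beta_n/m$. Summing,
$$u_t^{-1/m}\ge\kappa\tau_{t'}+\kappa(\tau_t-\tau_{t'+1}).$$
Since $\tau_{t'+1}\le2\tau_{t'}$, we obtain $u_t=O(\tau_t^{-m})$.

*Convergence.* Consider the times $n$ with $2^j\le\tau_n<2^{j+1}$. Over these times $\sum\beta_n\le2^{j+1}$. By (8) and (9), also $\sum\beta_n(H_n^2+d_n)\le C2^{-jm}$. Apply the Cauchy–Schwarz inequality to each such block and sum over $j$. This gives
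$$\sum_{n\ge t}\beta_n\big(H_n+\sqrt{d_n}\big)=O\big(\tau_t^{-(m-1)/2}\big).\tag{10}$$
If $w_k>0$, then $|z^{n+1}_k-z^n_k|\le C\beta_n(H_n+\sqrt{d_n})$. These coordinates of $z^t$ therefore converge at the rate (10).

Because $\sum\beta_n=\infty$, there is a subsequence along which $H_t\to0$ and $T^t$ tends to some $b^*\in L$. Hence $\lim z^t_k=b^*_k$ whenever $w_k>0$. Also $F(b^*)\le v$, since $F(T^t)\le V(z^t)$. By (5), for every $t$,
$$D(b^*\|T^t)=F(b^*)-V(z^t)+D_w(b^*\|z^t)\le Q_t+D_w(b^*\|z^t).$$
The right side is $O(\tau_t^{-(m-1)/2})$, by (3) applied to each region with $w_r>0$. Pinsker's inequality gives the claimed rate with $\rho=(m-1)/4$.

*Stationarity.* Given a tolerance, choose $n$ so that all $T^t$ with $t\ge n$ lie within that tolerance of $b^*$. Take averages over $n\le t<N$ with weights proportional to $\beta_t$. Let $g^N$ be the average of $\nabla F(T^t)$, and let $h^N_k$ be the average of $\log(T^t_k/z^t_k)$. By (6), for all $p'\in L$,
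$$\langle g^N,p'-b^*\rangle=-\sum_{k:\,w_k>0}w_k(p'_k-b^*_k)h^N_k.$$
For the terms with $b^*_k>0$, we have $h_k^N\to0$ as $N\to\infty$.

For the other terms, $p'_k-b^*_k\in[0,1]$. Concavity of the logarithm gives $\beta_t\log(y^t_k/z^t_k)\le\log(z^{t+1}_k/z^t_k)$. Summing and using $z^N_k\le1$ and (8),
$$h^N_k\le\frac{\log(1/z^n_k)+\sum_{n\le t<N}\beta_t\ell_t}{\tau_N-\tau_n}\longrightarrow0.$$
Hence $\langle g^N,p'-b^*\rangle\ge-o(1)$ uniformly in $p'$, as required. ∎

Taking $\beta_t=1$ and $y^t=T^t$ gives a result for the original algorithm.

**Corollary 1.** *For all potentials and every positive initialization, the beliefs of the exact double-loop algorithm converge to a stationary point. Their distance from it after $t$ outer steps is $O(t^{-\rho})$ for some $\rho>0$.*

## 4 Constraints After a Single Sweep

We now bound the distance between $b(\lambda,z)$ and $T(z)$. The dual energy can become arbitrarily ill-conditioned as $z$ approaches the boundary, so the bound must not involve its curvature. Define the residual
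$$\mathrm{res}(b)=\sum_{(r,s)}\|b_{r\to s}-b_s\|.$$

**Theorem 4.** *There is a constant $\chi$, depending only on the region graph and the allowed states, such that for all $\lambda$ and all $z\in\Delta^\circ$,*
$$\|b(\lambda,z)-T(z)\|\le\chi\,\mathrm{res}(b(\lambda,z)).$$

**Proof.** We follow the sign argument of [19]. For $\eta\perp L_0$, consider the closed cone of vectors $x$ that sum to zero on each region and satisfy $x_k\ge0$, $x_k\le0$ or $x_k=0$ according as $\eta_k$ is positive, negative or zero.

If $x$ lies in this cone and $\mathrm{res}(x)=0$, then $x\in L_0$. So $\langle x,\eta\rangle=0$, which forces $x=0$. By compactness, $\|x\|\le\chi\,\mathrm{res}(x)$ on the cone for some $\chi$. There are finitely many sign patterns, so one $\chi$ serves for all the cones.

Now take $x=b(\lambda,z)-T(z)$ and $\eta=\log b(\lambda,z)-\log T(z)$. These vectors have the same signs. Both beliefs have the form (4) with the same $z$, so $\eta\perp L_0$. Finally, $\mathrm{res}(x)=\mathrm{res}(b(\lambda,z))$ because $T(z)$ is consistent. ∎

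The inner update of [24] on an arc $(r,s)$, followed by normalization, is
$$\lambda_{rs}(x_s)\leftarrow\lambda_{rs}(x_s)+\frac12\log\frac{b_{r\to s}(x_s)}{b_s(x_s)}.\tag{11}$$
Fix an integer $K$. A *sweep* is a sequence of at most $K$ such updates, in any order, that includes every arc. The basic case updates each arc once.

**Theorem 5.** *A sweep with $z$ fixed does not decrease $G$. If it increases $G$ by $\sigma^2$, with $\sigma\ge0$, then the resulting beliefs satisfy*
$$\|b-T(z)\|\le2\chi K^{3/2}\sigma.$$

**Proof.** Consider one update, from $b$ to $b^+$, and put $B=\sum_{x_s}\sqrt{b_{r\to s}(x_s)b_s(x_s)}$. The update multiplies both $Z_r$ and $Z_s$ by $B$, so it increases $G$ by $-2\log B$. It also gives
$$b^+_{r\to s}=b^+_s=\sqrt{b_{r\to s}b_s}/B.$$
The conditional distribution of $x_r$ given $x_s$ does not change. Therefore
$$D(b^+\|b)=\sum_{x_s}b_s^+\log\frac{(b_s^+)^2}{b_{r\to s}b_s}=-2\log B.$$
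By Pinsker's inequality on the two regions, the increase in $G$ is at least $\frac14\|b^+-b\|^2$.

The beliefs thus move a total distance of at most $2\sqrt K\sigma$ during the sweep. Each arc constraint holds exactly at some moment of the sweep, and there are at most $K$ arcs. The final residual is therefore at most $2K^{3/2}\sigma$, and Theorem 4 applies. ∎

## 5 The Single-Loop Algorithm

We now state the algorithm and prove our main result. Choose exponents with
$$a<1,\qquad2(1-a)<q<a/2.\tag{12}$$
This is possible for every $a\in(4/5,1)$. Choose nonincreasing damping factors $\beta_t\in(0,1/2]$ and floors $\varepsilon_t>0$ that lie within constant factors of $t^{-a}$ and $t^{-q}$ respectively. For example,
$$\beta_t=\tfrac12t^{-7/8},\qquad\varepsilon_t=t^{-1/3}.$$

Start from any $\lambda^0$ and any $z^1\in\Delta^\circ$. Iteration $t=1,2,\dots$ has three steps.

1. With $z^t$ fixed, apply one sweep of (11) to $\lambda^{t-1}$. Call the result $\lambda^t$, and set $b^t=b(\lambda^t,z^t)$.
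2. For each region, let $y^t_r$ be the normalization of $\max\{b^t_r(x_r),\varepsilon_t\}$.
3. Set $z^{t+1}=(1-\beta_t)z^t+\beta_ty^t$.

The order of the sweep may vary with $t$, and is chosen in advance. Every operation involves a single region or a single arc.

In the *randomized version* we replace $y^t$ by $(1-2^{-t})y^t+2^{-t}\xi^t$, where the $\xi^t$ are independent and uniform on $\Delta$. The next theorem holds for both versions, and for every value of the $\xi^t$.

**Theorem 6.** *For every free energy of the form (1) and every initialization, the single-loop algorithm converges to a stationary point $b^*\in L$. More precisely, $z^t\to b^*$, and there is $\rho>0$ such that*
$$\|b^t-b^*\|=O(t^{-\rho}).$$

**Proof.** Let $\sigma_t^2=G(\lambda^t,z^t)-G(\lambda^{t-1},z^t)$ be the gain of sweep $t$. We use the notation of Theorem 3, and note that $\tau_t$ is of order $t^{1-a}$.

*The total gain of the sweeps.* Put $h_t=\|\log z^{t+1}-\log z^t\|$. Since $z^{t+1}\ge(1-\beta_t)z^t$, each $\log z_k$ falls by at most $2\beta_t$ in iteration $t$. It never exceeds zero, so its total rise is at most its total fall plus $\log(1/z^1_k)$. Hence
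$$\sum_{t<N}h_t\le C\tau_N,\qquad\|\log z^N\|\le C\tau_N.$$

Both $G(\lambda,\cdot)$ and $U(p,\cdot)$ are $\bar w$-Lipschitz functions of $\log z$, whatever $\lambda$ and $p$ are. For any fixed $p\in L$, equation (5) gives $G(\lambda^N,z^N)\le U(p,z^N)\le C\tau_N$. Telescoping, we obtain
$$\sum_{t\le N}\sigma_t^2\le G(\lambda^N,z^N)-G(\lambda^0,z^1)+\bar w\sum_{t<N}h_t\le CN^{1-a}.\tag{13}$$
By the Cauchy–Schwarz inequality,
$$\sum_{N\le t<2N}\beta_t\sigma_t\le CN^{1-3a/2}.\tag{14}$$

*The hypotheses of Theorem 3.* In both versions of the algorithm,
$$y^t_k\ge\frac{\max\{b^t_k,\varepsilon_t\}}{1+C\varepsilon_t}.$$
This implies $\|y^t-b^t\|\le C\varepsilon_t$. Theorem 5 gives $\|b^t-T^t\|\le C\sigma_t$, and in particular $T^t_k\le\max\{b_k^t,\varepsilon_t\}(1+C\sigma_t/\varepsilon_t)$. Using (3) for $d_t$, we find
$$d_t\le C(\varepsilon_t+\sigma_t)\log(2t),\qquad0\le\ell_t\le C(\varepsilon_t+\sigma_t/\varepsilon_t).$$
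By (14) and $q<a/2$,
$$\sum_{N\le t<2N}\beta_td_t\le CN^{1-a-q}\log(2N),$$
$$\sum_{N\le t<2N}\beta_t\ell_t\le CN^{1-a}\big(N^{-q}+N^{q-a/2}\big)=o(N^{1-a}).$$
Condition (12) gives $a+q-1>1-a$. Summing over dyadic blocks therefore proves both parts of (8). By Theorem 3, $T^t$ converges to a stationary point $b^*$, with error bounded by a negative power of $t$.

*Convergence of the computed beliefs.* Equation (13) controls $\sigma_t$ only on average, so one more argument is needed. By (5),
$$\Gamma_t:=D(b^*\|b^t)=U(b^*,z^t)-G(\lambda^t,z^t).$$
The anchor $z^t$ is a convex combination of $z^1,y^1,\dots,y^{t-1}$. Its entries are therefore at least $\kappa t^{-q}$, and so $h_t\le Ct^{q-a}$. The Lipschitz bounds now give
$$\Gamma_t\le\Gamma_{t-1}+Ct^{q-a}-\sigma_t^2.$$

Call $t$ *quiet* if $\sigma_t^2\le t^{-a/2}$. Since $q-a<-a/2$, we have $\Gamma_t\le\Gamma_{t-1}$ at every large time that is not quiet. For large $t$ the interval $[t/2,t]$ contains a quiet time, since otherwise (13) would fail.

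Let $n$ be the last quiet time in this interval. Then, for some $\rho>0$,
$$\|b^n-b^*\|\le C\sigma_n+\|T^n-b^*\|=O(t^{-2\rho}).$$
By (3), $\Gamma_t\le\Gamma_n=O(t^{-2\rho})$, and Pinsker's inequality gives the stated rate. Finally, $y^t\to b^*$ and $\sum\beta_t=\infty$, so $z^t\to b^*$. ∎

## 6 Local Minima and BP

We next ask when the limit is a minimum. We first treat positive limits on any region graph. We then show that the limit is always positive for the Bethe free energy with positive potentials. By the Hessian we mean the Hessian of $F$ restricted to $L_0$.

**Theorem 7.** *Let $b^*$ be the limit in Theorem 6.*

*(i) If $b^*$ is positive and its Hessian is positive definite, then $\|b^t-b^*\|=O(\exp(-\kappa t^{1-a}))$.*

*(ii) In the randomized version, the event that $b^*$ is positive and its Hessian has a negative eigenvalue has probability zero.*

*(iii) For Lebesgue almost every $e$, the Hessian is nonsingular at every positive stationary point.*

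**Proof.** *Coordinates.* Let $W$ be the quotient of $L_0^\perp$ by the vectors that are constant on each region. At the start of an iteration, describe the state by $(z,\eta)$, where $\eta\in W$ is the class of $\log b(\lambda,z)-\log T(z)$. The beliefs are the normalization $B(z,\eta)$ of $T(z)e^\eta$.

A sweep is a smooth map $\eta\mapsto S(z,\eta)$ with $S(z,0)=0$. Moving the anchor from $z$ to $z^+$ adds $\Lambda(z^+)-\Lambda(z)$ to $\eta$, where $\Lambda(z)$ is the class of $w\log z-e-\log T(z)$.

A positive stationary point $b^*$ satisfies $T(b^*)=b^*$. If the algorithm converges to it, then $(z^t,\eta^t)\to(b^*,0)$. Near this state the floor is inactive for large $t$.

*Linearization.* Give $W$ the Euclidean norm $|\eta|^2=\sum_r\mathrm{Var}_{b^*_r}(\eta_r)$. At $z=b^*$, equation (5) gives $G=V(b^*)-\frac12|\eta|^2+O(|\eta|^3)$.

The update (11) maximizes $G$ along the subspace $W_{rs}$ generated by changes of $\lambda_{rs}$. Its derivative at $\eta=0$ is therefore the orthogonal projection onto $W_{rs}^\perp$. A vector whose norm is preserved by the product of these projections is fixed by each of them. It must be zero, because the $W_{rs}$ span $W$. So $\partial_\eta S(b^*,0)$ has norm less than one, uniformly over the finitely many possible sweeps.

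Let $M$ be the derivative of $T$ at $b^*$. Differentiating the Lagrange condition gives $Mx=\Pi(wx)$. Here $\Pi$ is the orthogonal projection onto $L_0$ for the inner product $\langle x,x'\rangle_*=\sum_kx_kx'_k/b^*_k$. Thus $M$ maps into $L_0$, where it is self-adjoint and positive semidefinite. The Hessian is the form $\langle x,(I-M)x\rangle_*$.

Now fix any norm $\|\cdot\|$ on differences of anchors. Consider two states that differ by $(\delta z,\delta\eta)$ and receive the same $\xi^t$. The mean value theorem, together with $\partial_zS(z,0)=0$ and $\beta_t\to0$, gives constants $\mu<1$ and $C_0$ with the following property. For every $\omega>0$ there is a bounded open neighbourhood $\mathcal N$ of $(b^*,0)$ such that, for states in $\mathcal N$ and all large $t$,
$$\begin{aligned}|\delta\eta^+|&\le\mu|\delta\eta|+\omega\|\delta z\|,\\ \big\|\delta z^+-\big((1-\beta_t)I+\beta_tM\big)\delta z\big\|&\le\beta_t\big(\omega\|\delta z\|+C_0|\delta\eta|\big).\end{aligned}\tag{15}$$
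Put $A=2C_0/(1-\mu)$, so that $C_0+A\mu=A(1+\mu)/2$. In each case below we first choose the norm and a number $\gamma>0$. We then choose $\omega\le\gamma/(1+A)$.

*Proof of (i).* The spectral radius of $M$ is less than one, so we can choose a norm with $\|M\|\le1-2\gamma$. Put
$$\Theta_t=\|z^t-b^*\|+A\beta_t|\eta^t|.$$
Compare the current state with $(b^*,0)$, which one iteration moves by $O(2^{-t})$. By (15) and $\beta_{t+1}\le\beta_t$, for large $t$,
$$\Theta_{t+1}\le(1-\gamma\beta_t)\Theta_t+O(2^{-t}).$$
Hence $\Theta_t/\beta_t=O(\exp(-\kappa t^{1-a}))$, which proves (i).

*Proof of (ii).* Fix a positive stationary point whose Hessian has a negative eigenvalue. Then $M$ has an eigenvalue greater than one. Split $\delta z=x_1+x_2$, where $x_1$ lies in the span of the eigenvectors with eigenvalue greater than one and $x_2$ lies in the complementary invariant subspace. Choose a norm with
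$$\|\delta z\|=\|x_1\|+\|x_2\|,$$
$$\|((1-\beta)I+\beta M)x_1\|\ge(1+3\gamma\beta)\|x_1\|,\qquad\|Mx_2\|\le(1+\gamma)\|x_2\|,$$
for all $\beta\in[0,1]$. For two orbits in $\mathcal N$ with the same noise, put
$$\Theta_t=\|x_1^t\|-\|x_2^t\|-A\beta_t|\delta\eta^t|.$$
Equation (15) gives $\Theta_{t+1}\ge(1+2\gamma\beta_t)\Theta_t$. So if $\Theta_n>0$ at a large time $n$, the two orbits cannot both stay in $\mathcal N$ forever.

Condition on all the noise except $\xi^{n-1}$, and vary $\xi^{n-1}$ along a line parallel to an eigenvector with eigenvalue greater than one. Suppose two distinct points of this line give states in $\mathcal N$ at time $n$. Their difference has $x_1\ne0$, $x_2=0$ and $|\delta\eta|\le C\|x_1\|$. Thus $\Theta_n>0$ if $n$ is large.

Each such line therefore contains at most one point whose orbit stays in $\mathcal N$ from time $n$ on. By Fubini's theorem this event has probability zero. Countably many neighbourhoods $\mathcal N$ cover all the states $(b^*,0)$ in question. A union over these neighbourhoods and over $n$ proves (ii).

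*Proof of (iii).* Map $p\in L^\circ$ to the restriction of the linear form $-c\log p$ to $L_0$. This is a smooth map between spaces of equal dimension, and its derivative is minus the Hessian. The point $p$ is stationary exactly when its image is the restriction of $e$. By Sard's theorem, this restriction is a regular value for almost every $e$. ∎

Local minima of the Bethe free energy with positive potentials are known to be positive, see [23] and, for pairwise models, [13]. We need the same fact for stationary points in our sense.

**Theorem 8.** *Consider the Bethe free energy of any factor graph with positive potentials. The single-loop algorithm converges to the beliefs of a BP fixed point. For almost all potentials and every initialization, the randomized version converges almost surely to a strict local minimum, with error $O(\exp(-\kappa t^{1-a}))$.*

**Proof.** Positive stationary points are the beliefs of BP fixed points [23]. By Theorems 6 and 7, it therefore suffices to show that every stationary point $b^*$ is positive.

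Suppose that $b^*_i(x)=0$. Form $p'\in L$ from $b^*$ by resetting variable $i$ to $x$. That is, $p'_i$ is the point mass at $x$, and for each $\alpha\ni i$, $p'_\alpha$ is the product of this point mass with the marginal $b^*_{\alpha\setminus i}$. The other beliefs are unchanged. As $p\to b^*$ in $L^\circ$,
$$\langle\nabla F(p),p'-b^*\rangle=\sum_{\alpha\ni i}\sum_{x'}b^*_{\alpha\setminus i}(x')\log p_\alpha(x,x')-(n_i-1)\log p_i(x)+O(1).$$
Since $p_\alpha(x,x')\le p_i(x)$, this is at most $\log p_i(x)+O(1)$, which tends to $-\infty$. This contradicts stationarity, so all node beliefs are positive.

Now suppose that $b^*_\alpha$ has a zero entry. Form $p'\in L$ by replacing $b^*_\alpha$ with the product of its node marginals, which is positive. Again $\langle\nabla F(p),p'-b^*\rangle\to-\infty$, a contradiction. ∎

## 7 Discussion

This section explains why our damping factors decrease, and then records what the theorems leave open.

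### 7.1 Constant Damping Can Fail

One might hope that a sufficiently large fixed number of sweeps, or a sufficiently small constant damping factor, would work for all models. This is false.

**Theorem 9.** *Fix an integer $J\ge1$ and $\beta\in(0,1]$. Consider the algorithm that does $J$ sweeps and then sets $z\leftarrow(1-\beta)z+\beta b$. There are a binary pairwise model with hard constraints on a 3-regular graph, and a sweep order, such that $L$ is a single positive point and the algorithm is linearly unstable there. For $\beta=1$, the beliefs fail to converge to this point from almost every initialization.*

**Proof.** Take spins $i_m,j_m$ for $m\in\mathbb Z$. Join $i_m$ to each of $j_m,j_{m+1},j_{m+2}$ by an equality constraint, and set $e=0$. For $N\ge3$, identify each spin at position $m+N$ with the negative of the corresponding spin at $m$. This gives a finite 3-regular model. Consistency makes all magnetizations equal, and the identification makes them zero. So $L$ is a single point, which is uniform on the allowed states.

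Every region has two allowed states, so we use log-odds. Let $x$ denote those of the beliefs and $\zeta$ those of the node anchors. The edge anchors play no role. Since $L_0=\{0\}$, the linear map from $(\lambda,\zeta)$ to $(x,\zeta)$ is onto.

The update (11) replaces the log-odds of an edge and one of its nodes by their average. Let $P$ be the matrix of the $J$ sweeps, and let $E$ include the node coordinates among all coordinates. Since $w_i=3$, the linearized iteration is
$$\zeta^+=(1-\beta)\zeta+\beta E^\top x,\qquad x^+=P\big(x+3E(\zeta^+-\zeta)\big).\tag{16}$$
For $\beta=1$ these equations are exact.

The arcs form six classes under translation, and arcs in one class involve disjoint regions. Update the classes in a fixed order. The states proportional to $\omega^m$, with $\omega=e^{\pi\sqrt{-1}/N}$, then form an invariant subspace. On it, (16) is a $7\times7$ matrix whose entries are Laurent polynomials in $\omega$ that do not depend on $N$. By continuity of eigenvalues, it suffices to find an eigenvalue $\mu>1$ at $\omega=1$ and then take $N$ large.

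At $\omega=1$, the matrix $P$ acts on two nodes and three edges. It is doubly stochastic, and $P^l\to\frac15\mathbf 1\mathbf 1^\top$. For $\mu>1$ define the $2\times2$ matrix
$$Y(\mu)=3(\mu-1)\sum_{l\ge1}\mu^{-l}E^\top P^lE.$$
It is nonnegative, with row sums at most $3$. Its spectral radius tends to $6/5$ as $\mu\downarrow1$. So for some $\mu>1$ the spectral radius equals $1+(\mu-1)/\beta$.

By the Perron–Frobenius theorem, $Y(\mu)$ has an eigenvector $\zeta$ with this eigenvalue. Put $x=3(\mu-1)(\mu I-P)^{-1}PE\zeta$. Then $E^\top x=Y(\mu)\zeta$, and (16) gives $\zeta^+=\mu\zeta$ and $x^+=\mu x$. This proves instability.

For $\beta=1$ the iteration is linear, and it has the same spectrum whether we record the state before or after the sweeps. The initial states attracted to zero therefore form a proper subspace. ∎

The case $\beta=1$ is the algorithm of [24] with its inner loop cut off after $J$ sweeps. Our algorithm converges on all these models by Theorem 6.

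### 7.2 Limits of the Results

The schedule (12) is the same for every model. The exponent $\rho$ and the constants, however, depend on the model and the run, and we have not estimated them. Theorem 6 is therefore not a polynomial bound in the size of the model. We also do not claim that the range $a>4/5$ is the best possible.

The beliefs are in general consistent only in the limit, and $F(b^t)$ need not decrease. The monotone quantity is $V(z^t)+Q_t$, see equation (9). Finally, when the limit has zero entries we prove that it is stationary, but not that it is a local minimum.

## 8 Conclusion

The two loops of Yuille's algorithm can be merged. With one sweep per outer step, a vanishing floor and a damping schedule fixed in advance, the beliefs converge to a stationary point of the Kikuchi free energy on every region graph and for all potentials. For the Bethe free energy with positive potentials the limit is a BP fixed point. For almost all such potentials, a vanishing perturbation makes it a strict local minimum with probability one. It remains open how to guarantee a local minimum when the limit lies on the boundary.
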